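# Optimal Inference for the Calibration Error of Risk Scores with Survival Data and a Monotone Calibration Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inference on the mean squared calibration error $\theta$ of a risk score from $n$ right-censored observations. Yadlowsky, Basu and Tian (2019) proved a root-$n$ central limit theorem assuming two derivatives for the score density, the survival distribution and the censoring distribution. Their limit degenerates when the score is well calibrated. We obtain the same limit for an arbitrary score distribution and a calibration curve that is monotone up to a Lipschitz term, under a variation bound on either the survival or the censoring distribution. We also determine the optimal precision as a function of $\theta$, with no logarithmic gap. As $\theta$ grows, the shortest uniformly valid confidence intervals have length of order $n^{-4/5}$, then $\theta^{1/6}n^{-2/3}$, then $n^{-7/9}$, and finally $\sqrt{\theta/n}$. A single estimator attains all four rates, and the lower bounds hold even without censoring.

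## 1. Introduction

Treatment guidelines often compare a patient's predicted risk with a fixed threshold. A score that systematically misstates risk therefore changes who is treated. A validation study should measure this error, and should be able to certify that it is small when the score is good.

Let $T$ be an event time, $t_0$ a time horizon, and $R\in[0,1]$ the risk predicted by a previously fitted model. For a weight function $w$, the calibration curve and the calibration error are
$$
\gamma(r)=P(T\le t_0\mid R=r),\qquad \theta=\mathbb E\big[w(R)\{\gamma(R)-R\}^2\big].
$$
Yadlowsky et al. (2019, Theorem 1) showed that a kernel estimator of $\theta$ from censored data is asymptotically normal at rate $\sqrt n$. That result has two limitations. It needs twice differentiable survival and censoring distributions and a smooth, positive score density, which excludes point-based scores and curves with jumps. Its limiting variance also vanishes at $\theta=0$, so it leaves open how precisely a nearly calibrated score can be assessed.

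Later work has addressed these issues separately for uncensored outcomes. Building on the debiased estimator of Kumar et al. (2019), Lee et al. (2023) found the optimal rate for testing calibration against Hölder alternatives. Sun et al. (2024) constructed asymptotic intervals under smoothness conditions, using separate limit laws for $\theta=0$ and $\theta>0$. Without smoothness, Chatterjee and Barber (2026) gave a rank statistic with bias $O(1/n)$ for curves of bounded variation, but it fluctuates on the scale $n^{-1/2}$ even at $\theta=0$. Ciosek et al. (2026) bounded the $L_1$ calibration error under bounded variation, and Dimitriadis et al. (2023) gave confidence bands for monotone curves.

In shape-constrained inference, Mukherjee and Sen (2019) proved root-$n$ limits for functionals of a monotone density, and Wei et al. (2019) studied testing within the monotone cone. We know of no earlier result giving the optimal precision for $\theta$ under monotonicity, with or without censoring.

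**Technical Significance** Write $[x]_n=\min\{\max(x,n^{-4/5}),\,n^{-2/3}\}$ and
$$
\rho_n(x)=\sqrt{x/n}+n^{-2/3}[x]_n^{1/6}. \tag{1}
$$
We construct an estimator whose error is of order $\rho_n(\theta)$ at every sample size, and we prove a matching lower bound. The estimator has the same limiting variance as that of Yadlowsky et al. Its normal approximation extends to $\theta\gg n^{-5/9}$, and no estimator can improve this exponent. The main tool is an approximation inequality for monotone curves (Lemma A.2): with suitably placed bins, the binning bias shrinks with the distance from the true curve to a reference curve.

**Clinical Relevance** The premise that higher scores carry higher risk is easier to defend than a bound on second derivatives. When censoring is unrelated to the score, it is our only structural assumption. Under it, a calibrated score can be certified to have root mean squared calibration error of order $n^{-2/5}$. An interval of width $n^{-1/2}$ for $\theta$ certifies only $n^{-1/4}$.

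## 2. Methods

We observe $n\ge2$ independent copies of $(R,U,\Delta)$. Here $U=\min(T,C)$ and $\Delta=\mathbf 1\{T\le C\}$, where $T>0$ and $C>0$ is a censoring time. The weight $w$ is known, measurable and bounded, and vanishes outside an interval $I\subset[0,1]$. We rescale it so that $0\le w\le1$. For $t\le t_0$, put
$$
F_r(t)=P(T\le t\mid R=r),\quad G_r(t)=P(C>t\mid R=r),\quad H_r=(1-F_r)G_r,\quad A_r(t)=\int_0^tG_r\,dF_r,
$$
and let $g(r)=\gamma(r)-r$.

### 2.1. Interpretation of the rate

The function (1) has four regimes.

| Calibration error | Order of $\rho_n(\theta)$ |
|---|---|
| $\theta\le n^{-4/5}$ | $n^{-4/5}$ |
| $n^{-4/5}\le\theta\le n^{-2/3}$ | $\theta^{1/6}n^{-2/3}$ |
| $n^{-2/3}\le\theta\le n^{-5/9}$ | $n^{-7/9}$ |
| $\theta\ge n^{-5/9}$ | $\sqrt{\theta/n}$ |

The first rate equals the detection threshold of Lee et al. (2023) for Lipschitz curves, although our curves need not be continuous. The last is the usual standard error.

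For intuition about the middle regimes, picture a staircase around the diagonal with steps of size $\sqrt\theta$. Averaging over $k$ bins blurs the steps and causes a bias of about $\sqrt\theta/k$, while the noise is about $\sqrt k/n$. Balancing the two gives $\theta^{1/6}n^{-2/3}$. Once $\theta$ exceeds $n^{-2/3}$, the steps can be located and subtracted, so this cost stops growing.

### 2.2. Estimator

**Local Kaplan–Meier estimates.** Let $m=\lceil\log^2n\rceil$. Sort the observations with $R_i\in I$ by score, breaking ties by index. Cut them into consecutive blocks of size $4m$, and discard the fewer than $4m$ left over. Divide each block into four groups of size $m$ according to rank modulo 4. Let $Y_b^l$ be the Kaplan–Meier estimate of the risk at $t_0$ from group $l$ of block $b$.

Let $\bar r_b$ and $\bar w_b$ be the block means of $R_i$ and $w(R_i)$. Give block $b$ an interval of length $\omega_b=4m\bar w_b/n$, and lay these intervals end to end to fill $[0,W)$, where $W\le1$. Any sequence indexed by blocks, such as $Y^l$ or $\bar r$, is then a step function on $[0,W)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,W)$, and $\mathrm{TV}$ for total variation. If $W=0$, all estimates are zero.

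**Bins adapted to a reference curve.** Let $a$ be such a step function with values in $[0,1]$. Define a measure $\mu_a$ with unit masses at $0$ and $W$, whose mass at each interior block boundary is the absolute jump of $a$ plus that of $\bar r$. Its maximal function is
$$
M_a(x)=\sup_{h>0}\mu_a([x-h,x+h])/h .
$$
For $k\ge1$, cut $[0,W)$ into bins at the points where $\int_0^x\sqrt{M_a}$ is a multiple of $1/k$. Let $\Pi_{a,k}$ be the orthogonal projection that averages over each bin, and set
$$
Q(a,k;Y,Y')=\|a-\bar r\|^2+\langle a-\bar r,\,Y+Y'-2a\rangle+\langle Y-a,\,\Pi_{a,k}(Y'-a)\rangle .
$$
Second-order corrections of this form are classical (Bickel and Ritov, 1988; Laurent, 1996). Cai and Low (2005) showed the value of nonlinear steps for spatially inhomogeneous functions, and maximal functions are a familiar tool in adaptive approximation (DeVore, 1998).

**Choosing the reference curve and the resolution.** From the first two groups, compute the pilot estimate $\tilde\theta=Q(\bar r,n^{2/5};Y^1,Y^2)$. Compute also the total variation fit (Mammen and van de Geer, 1997; used for calibration by Ciosek et al., 2026),
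$$
\hat\gamma=\arg\min_a\big\{\|Y^1-a\|^2+16n^{-2/3}\,\mathrm{TV}(a)\big\},
$$
where the minimum is over block step functions with values in $[0,1]$. Then take
$$
\hat k=n^{2/3}[\tilde\theta]_n^{1/3},\qquad
\hat a=\begin{cases}\bar r,&\tilde\theta<n^{-2/3},\\ \hat\gamma,&\tilde\theta\ge n^{-2/3}.\end{cases}
$$

**Cross fitting.** Evaluate $Q(\hat a,\hat k;Y^3,Y^4)$, and repeat the construction with the pairs $(Y^1,Y^2)$ and $(Y^3,Y^4)$ exchanged. Our estimator $\hat\theta$ is the average of the two values. With $\hat g=\hat\gamma-\bar r$, we estimate its asymptotic variance by
$$
\hat\sigma^2=\sum_b\omega_b\bar w_b\,\hat g_b^2\big\{\hat g_b^2+2m(Y_b^3-Y_b^4)^2\big\}-\|\hat g\|^4 .
$$

### 2.3. Statistical properties and inference

Supremum norms of functions of time are taken over $[0,t_0]$. Fix $\epsilon\in(0,1)$, $L\ge0$, $p\in(1,2)$ and $V\ge1$. Let $\mathcal P$ be the set of distributions satisfying the following conditions.

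**Assumption 1** *$T$ and $C$ are independent given $R$, and $F_r,G_r$ are continuous on $[0,t_0]$ for $r\in I$.*

**Assumption 2** *$H_r(t_0)\ge\epsilon$ for $r\in I$.*

**Assumption 3** *The function $r\mapsto\gamma(r)+Lr$ is nondecreasing on $I$.*

**Assumption 4** *For at least one of $K=F$ and $K=G$, every finite increasing sequence $(r_j)$ in $I$ satisfies $\sum_j\|K_{r_{j+1}}-K_{r_j}\|_\infty^p\le V^p$.*

The distribution of $R$ is unrestricted, and the estimator uses none of $\epsilon,L,p,V$. Assumption 3 covers every nondecreasing curve and every $L$-Lipschitz curve. Assumption 4 is automatic when censoring does not depend on the score. When it holds for $F$, the censoring distribution needs no regularity in the score.

The conditions of Yadlowsky et al. (2019) imply Assumptions 1, 3 and 4. They imply Assumption 2 provided that $\gamma<1$ on their interval. This proviso is absent from their list, although the Kaplan–Meier expansion in their proof also divides by $H_r$.

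Define
$$
\phi_r(U,\Delta)=\{1-\gamma(r)\}\Big\{\frac{\Delta\mathbf 1\{U\le t_0\}}{H_r(U)}-\int_0^{U\wedge t_0}\frac{dA_r}{H_r^2}\Big\},\qquad
\psi=w(R)\{g(R)^2+2g(R)\phi_R(U,\Delta)\}-\theta,
$$
and let $\sigma^2=\mathbb E\psi^2$. This is the variance in their theorem, as we check in Appendix A.

**Theorem 1** *Let Assumptions 1–4 hold.*

*(a) There is a constant $\kappa_0=\kappa_0(\epsilon,L,p,V)$ such that, for all $n\ge2$ and $P\in\mathcal P$,*
$$
\mathbb E|\hat\theta-\theta|\le\kappa_0\,\rho_n(\theta).
$$

*(b) For each fixed $P\in\mathcal P$, $\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathsf N(0,\sigma^2)$ and $\hat\sigma^2\xrightarrow{p}\sigma^2$.*

*(c) Suppose $w$ has bounded variation. Let $P_n\in\mathcal P$ satisfy Assumption 4 for both $F$ and $G$, with $n^{5/9}\theta(P_n)\to\infty$ and $\liminf\sigma^2(P_n)/\theta(P_n)>0$. Then $\sqrt n\{\hat\theta-\theta(P_n)\}/\hat\sigma\xrightarrow{d}\mathsf N(0,1)$ under $P_n$.*

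Parts (b) and (c) justify the Wald interval $\hat\theta\pm1.96\,\hat\sigma/\sqrt n$ when $\sigma>0$. Part (a) gives an interval that is valid for all $\theta$, including zero.

**Corollary 1** *For $\alpha\in(0,1)$, let $\widehat{\mathrm{CI}}$ be the smallest interval containing $\{x\in[0,1]:|\hat\theta-x|\le\kappa_0\rho_n(x)/\alpha\}$. For all $n\ge2$ and $P\in\mathcal P$, it covers $\theta$ with probability at least $1-\alpha$. Its expected length is at most $\kappa_1\rho_n(\theta)$, where $\kappa_1$ depends only on $\kappa_0$ and $\alpha$.*

Both results are proved in Appendix A.

### 2.4. Optimality

Let $\mathcal P_0\subset\mathcal P$ consist of the distributions with no censoring before $t_0$, a nondecreasing curve $\gamma$, and $F_r(t)=\gamma(r)t/t_0$. Write $\mathcal P_0(x)=\{P\in\mathcal P_0:x/2\le\theta\le x\}$.

**Theorem 2** *Suppose $w$ is bounded away from zero on some nondegenerate interval in $I\cap(0,1-\epsilon)$, and fix $\alpha\in(0,1/2)$. There are $c,x_*>0$ such that the following hold for all large $n$ and all $x\in[n^{-4/5},x_*]$.*

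*(a) For every estimator $\check\theta$, some $P\in\mathcal P_0(x)$ has $P\{|\check\theta-\theta|\ge c\rho_n(x)\}\ge1/4$.*

*(b) Every interval with coverage at least $1-\alpha$ throughout $\mathcal P_0$ has expected length at least $c\rho_n(x)$ at some $P\in\mathcal P_0(x)$. It also has expected length at least $cn^{-4/5}$ at some $P\in\mathcal P_0$ with $\theta=0$.*

The proof is in Appendix B. Thus the interval of Corollary 1 has the optimal order of length in all four regimes. Since $\sigma^2$ is at most a constant times $\theta$, part (a) also shows that the exponent in Theorem 1(c) is sharp. When $n^{-4/5}\le\theta=o(n^{-5/9})$, no estimator has error of order $\sigma/\sqrt n$ uniformly.

## 3. Discussion

Monotonicity can replace smoothness in inference on the calibration error. Under our assumptions, censoring affects the constants but none of the four rates. The results also apply to uncensored binary outcomes. There $Y_b^l$ is a sample proportion, Lemma A.1 is immediate with $\phi_r=\mathbf 1\{T\le t_0\}-\gamma(r)$, and Assumption 2 is unnecessary.

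There are three limitations. First, $\kappa_0$ depends on the class and has not been optimized, so Corollary 1 will be conservative. Replacing $\kappa_0$ by any diverging sequence gives uniform asymptotic coverage without knowledge of the class. Second, optimality is relative to $\mathcal P$, and we make no attempt to exploit additional smoothness near $\theta=0$. Third, we have not studied the estimator numerically.

# Supplementary materials

## Appendix A. Proof of Theorem 1

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $(\epsilon,L,p,V)$. Since $|\hat\theta|\le4$, we may take $n$ large. Put
$$
x_0=n^{-4/5},\qquad x_1=n^{-2/3},\qquad \nu=m^5/n .
$$
Let $\mathbb E_R$ denote expectation given all the scores. Under it, the $Y_b^l$ are independent.

Let $\bar\gamma_b$ be the block mean of $\gamma(R_i)$, and set $\bar g=\bar\gamma-\bar r$ and $\bar\theta=\|\bar g\|^2$. Decompose
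$$
Y^l-\bar\gamma=\eta^l=\beta^l+\xi^l,\qquad \beta^l=\mathbb E_R\eta^l .
$$
By Assumption 3, $\bar\gamma+L\bar r$ is nondecreasing, and both $\gamma$ (on $I$) and $\bar\gamma$ have total variation at most $1+2L$. The oscillations of $g$ over the blocks therefore have a bounded sum. With $\theta_n=n^{-1}\sum_iw(R_i)g(R_i)^2$, it follows that
$$
|\bar\theta-\theta_n|\lesssim m/n,\qquad \mathbb E(\theta_n-\theta)^2\le\theta/n. \tag{A.1}
$$
To measure heterogeneity within blocks, define
$$
d(r,r')=|r-r'|+|w(r)-w(r')|+\|F_r-F_{r'}\|_\infty+\|G_r-G_{r'}\|_\infty\le4,
$$
$$
d_b^2=(4m)^{-2}\sum_{i,j\in b}d(R_i,R_j)^2,\qquad D=\frac{4m}n\sum_bd_b^2 .
$$
Finally, let $\phi_i=\phi_{R_i}(U_i,\Delta_i)$. This is a bounded counting-process martingale integral. Its conditional mean is zero and its conditional variance is $v(R_i)$, where $v(r)=\{1-\gamma(r)\}^2\int_0^{t_0}H_r^{-2}dA_r$.

We prove three lemmas and then verify each part of the theorem.

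**Lemma A.1** *(i) $\int|\beta^l|^p\lesssim\nu$.*

*(ii) With the sum taken over group $l$ of block $b$,*
$$
\mathbb E_R\Big(\xi_b^l-\frac1m\sum_i\phi_i\Big)^2\lesssim\frac1{m^2}+\frac{d_b^2}m .
$$
*Consequently, for every fixed $z\in L^2[0,W)$,*
$$
\|\beta^l\|^2\lesssim\nu,\qquad \mathbb E_R(\xi_b^l)^2\lesssim1/m,\qquad \mathbb E_R\langle z,\xi^l\rangle^2\lesssim\|z\|^2/n. \tag{A.2}
$$

**Proof** Number the members of the group $1,\dots,m$, with conditional distributions $F_i,G_i$. Let $\hat S$ be their Kaplan–Meier survival curve.

(i) With all other variables fixed, $\hat S(t_0)$ is a $[0,1]$-valued step function of $T_i$ with at most $m+2$ pieces, whose breakpoints lie in $[0,t_0]$. Replacing $F_i$ by $F_1$ therefore changes its mean by at most $2(m+2)\|F_i-F_1\|_\infty$. The same holds for $C_i$ and $G_i$.

Let $o_b$ be the largest value of $\|K_{R_i}-K_{R_j}\|_\infty$ in the block, with $K$ as in Assumption 4. At a cost of $6m^2o_b$, we may assume that all the $F_i$ are equal or that all the $G_i$ are equal. After this replacement, each member is still at risk at $t_0$ with probability at least $\epsilon^2$.

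If all $F_i=F$, then $\hat S(t)/\{1-F(t\wedge\max_iU_i)\}$ is a bounded martingale with mean one (Gill, 1980). Hence $|\mathbb E_R\hat S(t_0)-1+F(t_0)|\le(1-\epsilon^2)^m$.

If all $G_i=G$, we use the redistribution formula of Efron (1967). Let $N_i(t)=\#\{j\ne i:U_j\ge t\}$ and
$$
B_i(t)=\prod_{j\ne i:\ U_j\le t,\ \Delta_j=0}\Big(1+\frac1{N_i(U_j)}\Big)\le m .
$$
Telescoping the sizes of the risk sets gives
$$
\hat S(t_0)\mathbf 1\{\max_iU_i>t_0\}=\frac1m\sum_i\mathbf 1\{U_i>t_0\}B_i(t_0).
$$
Censorings among $j\ne i$ have compensator $\int N_i\,d(-\log G)$. Thus $B_i(t)G(t\wedge\max_{j\ne i}U_j)$ is a bounded martingale with mean one, and $|G(t_0)\mathbb E_RB_i(t_0)-1|\le m(1-\epsilon^2)^{m-1}$. Since $B_i$ is independent of $U_i$, the mean of $\hat S(t_0)$ is within $2m(1-\epsilon^2)^{m-1}$ of $m^{-1}\sum_i\{1-F_i(t_0)\}$.

In either case,
$$
|\beta_b^l|\le6m^2o_b+o_b'+2m(1-\epsilon^2)^{m-1},
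$$
where $o_b'\le1$ is the oscillation of $\gamma$ over the block. We have $\sum o_b^p\le V^p$, $\sum o_b'\le1+2L$ and $\omega_b\le4m/n$. The last term in the display decays faster than any power of $n$. This proves (i).

(ii) Let $\hat A(t)=m^{-1}\sum_i\Delta_i\mathbf 1\{U_i\le t\}$ and $\hat H(t)=m^{-1}\sum_i\mathbf 1\{U_i\ge t\}$, with conditional means $A$ and $H$. Integrals in this paragraph and the next are over $[0,t_0]$. Put $\hat\Lambda=\int d\hat A/\hat H$ and $\Lambda=\int dA/H$. The event $\hat H(t_0)\ge\epsilon/2$ fails with probability at most $e^{-m\epsilon^2/2}$. On this event, $\hat S(t_0)=e^{-\hat\Lambda}+O(1/m)$ and
$$
\hat\Lambda-\Lambda=\ell-\int\frac{\hat H-H}{H^2}\,d(\hat A-A)+\int\frac{(\hat H-H)^2}{\hat HH^2}\,d\hat A,
\qquad \ell=\int\frac{d\hat A}H-\int\frac{\hat H}{H^2}\,dA .
$$

The term $\ell$ is an average of bounded independent variables and has mean zero, so $\mathbb E_R\ell^4\lesssim m^{-2}$. The second term is $m^{-2}$ times a double sum of bounded kernels, which are centered in each argument off the diagonal. Its second moment is $O(m^{-2})$. The third term is at most a constant times $m^{-1}\sum_i(\hat H-H)^2(U_i\wedge t_0)$. Conditioning on $U_i$ in each summand shows that its second moment is also $O(m^{-2})$. All three terms are bounded on the event. Expanding the exponential and subtracting means gives
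$$
\mathbb E_R(\xi_b^l-e^{-\Lambda}\ell)^2\lesssim m^{-2}.
$$

Since $1-\gamma(r)=\exp(-\int_0^{t_0}dA_r/H_r)$, the function $\phi_r$ is determined by $(A_r,H_r)$. Let $\bar\phi$ be the corresponding function for $(A,H)$, so that $e^{-\Lambda}\ell=m^{-1}\sum_i\bar\phi(U_i,\Delta_i)$. Integration by parts shows that $\phi_r$ and $v(r)$ are Lipschitz functions of $(A_r,H_r)$ in supremum norm. It also gives $\|A_r-A_{r'}\|_\infty+\|H_r-H_{r'}\|_\infty\lesssim d(r,r')$. The difference $e^{-\Lambda}\ell-m^{-1}\sum_i\phi_i$ has mean zero, and its variance is at most
$$
m^{-2}\sum_i\|\bar\phi-\phi_{R_i}\|_\infty^2\lesssim d_b^2/m .
$$
This proves (ii).

The first bound in (A.2) uses $|\beta^l|\le1$ and $p<2$. The second follows from (ii). The third follows from independence and $(\int_bz)^2\le\omega_b\int_bz^2$, where the integrals are over the interval of block $b$. ∎

**Lemma A.2** *Let $|\mu_a|$ be the total mass of $\mu_a$. The projection $\Pi=\Pi_{a,k}$ has rank at most $1+4k|\mu_a|^{1/2}$, and*
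$$
\|(\mathrm{Id}-\Pi)(\bar\gamma-a)\|^2\le(1+L)^2\Big(\frac{3|\mu_a|}{k^2}+\frac{6\|\bar\gamma-a\|}k\Big).
$$

**Proof** Write $\mu=\mu_a$ and $M=M_a$. By the Hardy–Littlewood inequality on the line, $\{M>t\}$ has Lebesgue measure at most $4|\mu|/t$. Hence
$$
\int_0^W\sqrt M\le\int_0^\infty\min(1,4|\mu|/s^2)\,ds=4|\mu|^{1/2},
$$
which bounds the rank.

Put $f=(\bar\gamma+L\bar r)/(1+L)$ and $h=(a+L\bar r)/(1+L)$, so that $\bar\gamma-a=(1+L)(f-h)$. The function $f$ is nondecreasing with values in $[0,1]$, and $|h(y)-h(x)|\le\mu([x,y])$ for $x\le y$.

Each bin $J$ has $\int_J\sqrt M\le1/k$. It therefore contains a point $x_J$ with $M(x_J)\le M_J:=(k|J|)^{-2}$. It follows that
$$
\mu(J)\le M_J|J|,\qquad |h(y)-h(x_J)|\le M_J|y-x_J|\ \text{ for all }y,\qquad \min(x_J,W-x_J)\ge1/M_J. \tag{A.3}
$$
The last bound comes from the unit masses at the endpoints. The first gives
$$
\|(\mathrm{Id}-\Pi)h\|^2\le\tfrac14\sum_J|J|\,\mu(J)^2\le\frac{|\mu|}{4k^2}.
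$$

Let $E_J=[\inf_Jf,\sup_Jf]$, and let $e_J$ be its length. These intervals have disjoint interiors, so $\sum e_J\le1$. Also $\|(\mathrm{Id}-\Pi)f\|^2\le\frac14\sum|J|e_J^2$. Call $J$ *steep* if $e_J>8M_J|J|$. The other bins contribute at most $8/k^2$ to $\sum|J|e_J^2$.

Fix a steep bin and put $s=e_J/(4M_J)$, so that $2|J|<s<1/M_J$. Let $\ell_J(y)$ be the length of the part of $E_J$ lying between $f(y)$ and $h(y)$. Suppose that $h(x_J)$ is at most the midpoint of $E_J$. By (A.3), each $y\in(x_J+s/2,\,x_J+s)$ lies in $[0,W)$ and to the right of $J$, and satisfies
$$
f(y)\ge\sup E_J,\qquad h(y)\le\sup E_J-e_J/4 .
$$
Thus $\ell_J(y)\ge e_J/4$ on an interval of length $s/2$. If $h(x_J)$ exceeds the midpoint, the same holds on the left of $J$. In both cases,
$$
\int\ell_J^2\ge\frac{e_J^3}{128M_J}=\frac{k^2|J|^2e_J^3}{128}.
$$
Because the $E_J$ have disjoint interiors, $\sum_J\ell_J^2\le(\sum_J\ell_J)^2\le(f-h)^2$ pointwise. By Cauchy–Schwarz,
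$$
\sum_{\text{steep}}|J|e_J^2\le\Big(\sum_{\text{steep}}|J|^2e_J^3\Big)^{1/2}\Big(\sum_Je_J\Big)^{1/2}\le\frac{\sqrt{128}\,\|f-h\|}k .
$$
Combining these bounds gives $\|(\mathrm{Id}-\Pi)(f-h)\|^2\le(|\mu|+8)/(2k^2)+6\|f-h\|/k$. The lemma follows because $|\mu|\ge2$. ∎

The next lemma gives the usual rate for total variation denoising. We include a proof because our noise is weighted and heterogeneous. It follows the taut string approach (Mammen and van de Geer, 1997; Lifshits and Setterqvist, 2015).

**Lemma A.3** *$\mathbb E_R\|\hat\gamma-\bar\gamma\|^2\lesssim n^{-2/3}$ and $\mathbb E_R\mathrm{TV}(\hat\gamma)\lesssim1$.*

**Proof** Put $\lambda=n^{-2/3}$ and $X_b=\omega_b\xi_b^1$. These variables are independent and centered. They satisfy $|X_b|\le\omega_b\le4m/n\le\lambda$ and $\mathbb E_RX_b^2\le\kappa\omega_b/n$ for some $\kappa\lesssim1$.

Scan the blocks in order, closing a segment as soon as the sum of $X_b$ over it reaches $\lambda$ in absolute value. Let $N$ be the number of closed segments. Let $s_j$ be the length of the $j$th, with $s_j=\infty$ for $j>N$. Orthogonality of stopped martingale increments gives $\lambda^2\mathbb E_RN\le\kappa/n$, so $\mathbb E_RN\lesssim n^{1/3}$.

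Given the past at the start of segment $j$, Bernstein's maximal inequality bounds the probability of $s_j\le1/y$ by
$$
2\exp\Big(-\frac{\lambda^2}{2\kappa/(ny)+3m\lambda/n}\Big)\le2e^{-yn^{-1/3}/(4\kappa)}+2e^{-n^{1/3}/(6m)} .
$$
Also $s_j\ge\lambda$. Integrating over $0<y\le1/\lambda$ shows that $1/s_j$ has conditional mean $O(n^{1/3})$.

Let $z$ equal the average of $\xi^1$ on each closed segment, and zero elsewhere. Partial sums within a segment are at most $2\lambda$ in absolute value. Hence
$$
\mathbb E_R\|z\|^2\le4\lambda^2\,\mathbb E_R\sum_j\frac1{s_j}\lesssim\lambda^2n^{1/3}(1+\mathbb E_RN)\lesssim\lambda,\qquad
\sup_x\Big|\int_0^x(\xi^1-z)\Big|\le4\lambda .
$$
Summation by parts gives $|\langle\xi^1-z,\hat\gamma-\bar\gamma\rangle|\le4\lambda\{1+\mathrm{TV}(\hat\gamma)+\mathrm{TV}(\bar\gamma)\}$. Comparing the penalized criterion at $\hat\gamma$ and at $\bar\gamma$ then yields
$$
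\tfrac12\|\hat\gamma-\bar\gamma\|^2+8\lambda\mathrm{TV}(\hat\gamma)\le2\|\beta^1+z\|^2+8\lambda+24\lambda\mathrm{TV}(\bar\gamma).
$$
The right side has conditional mean $O(\lambda)$. ∎

**Expanding the quadratic statistic** Fix $a$ and $k$, and put $\Pi=\Pi_{a,k}$ and $u=(\mathrm{Id}-\Pi)(\bar\gamma-a)$. Direct expansion gives
$$
Q(a,k;Y^3,Y^4)=\bar\theta+\langle\bar g,\eta^3+\eta^4\rangle+\mathcal R,\qquad
\mathcal R=-\|u\|^2-\langle u,\eta^3+\eta^4\rangle+\langle\eta^3,\Pi\eta^4\rangle .
$$
Applying (A.2) twice, we get $\mathbb E_R\langle\xi^3,\Pi\xi^4\rangle^2\lesssim\mathbb E_R\|\Pi\xi^4\|^2/n\lesssim\operatorname{rank}(\Pi)/n^2$. By (A.2) and Cauchy–Schwarz, every other term of $\mathcal R$ has root mean square $O(\|u\|^2+\nu)$. Lemma A.2 now gives
$$
(\mathbb E_R\mathcal R^2)^{1/2}\lesssim\frac{|\mu_a|}{k^2}+\frac{\|\bar\gamma-a\|}k+\frac{|\mu_a|^{1/4}\sqrt k}n+\nu. \tag{A.4}
$$
The same expansion holds for groups 1 and 2. Taking $a=\bar r$ and $k=n^{2/5}$, and bounding the linear term by (A.2), we obtain
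$$
\mathbb E_R(\tilde\theta-\bar\theta)^2\lesssim x_0^2+x_0\bar\theta. \tag{A.5}
$$

**Verifying (a), the risk bound** Let $\hat s=[\tilde\theta]_n$ and $s=[\bar\theta]_n$. By (A.5) and $\hat s\le x_1$, we have $\mathbb E_R\hat s\lesssim s$. By Lemma A.3, $\mathbb E_R|\mu_{\hat a}|\lesssim1$.

Apply (A.4) to $(\hat a,\hat k)$ conditionally on $Y^1,Y^2$. Since $\hat k\ge n^{2/5}$, its first and last terms have mean $O(x_0)$. By Hölder's inequality, its third term has mean at most
$$
n^{-2/3}(\mathbb E_R|\mu_{\hat a}|)^{1/4}(\mathbb E_R\hat s)^{1/6}\lesssim n^{-2/3}s^{1/6}.
$$
Its second term is $n^{-2/3}\|\bar\gamma-\hat a\|\hat s^{-1/3}$. We bound the mean of $\|\bar\gamma-\hat a\|\hat s^{-1/3}$ over three events.

1. On $\{\tilde\theta\ge x_1\}$, we have $\hat a=\hat\gamma$ and $\hat s=x_1$. This event has probability $O(s/x_1)$ by Markov's inequality. By Cauchy–Schwarz and Lemma A.3, its contribution is $\lesssim x_1^{1/6}(s/x_1)^{1/2}\le s^{1/6}$.
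2. On $\{\tilde\theta<x_1,\ \bar\theta\le2\hat s\}$, we have $\|\bar\gamma-\hat a\|=\bar\theta^{1/2}\le(2\hat s)^{1/2}$. The contribution is $\lesssim\mathbb E_R\hat s^{1/6}\lesssim s^{1/6}$.
3. The remaining event requires $\bar\theta>2x_0$ and $\tilde\theta<\bar\theta/2$. By (A.5), it has probability $O(x_0/\bar\theta)$. Its contribution is $\lesssim\bar\theta^{1/2}x_0^{-1/3}x_0/\bar\theta\le x_0^{1/6}$.

Thus $\mathbb E_R|\mathcal R|\lesssim n^{-2/3}s^{1/6}$ at the data-driven choice.

For the bias in the linear term, Hölder's inequality, $|\bar g|\le1$ and Lemma A.1(i) give
$$
|\langle\bar g,\beta^l\rangle|\lesssim(\bar\theta+x_0)^{1-1/p}\nu^{1/p}\le\delta_n\sqrt{(\bar\theta+x_0)/n},\qquad
\delta_n=m^5n^{-(1/p-1/2)/5}\to0 .
$$
Average the two cross-fitted statistics and integrate over the scores. By (A.1), $\mathbb E\bar\theta\le\theta+O(m/n)$, and hence $\mathbb Es\lesssim[\theta]_n$. Jensen's inequality gives
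$$
\mathbb E|\hat\theta-\theta_n-Z|\lesssim n^{-2/3}[\theta]_n^{1/6}+\delta_n\sqrt{\theta/n},\qquad
Z=\tfrac12\sum_{l=1}^4\langle\bar g,\xi^l\rangle. \tag{A.6}
$$
Finally, $\mathbb E_RZ^2\lesssim\bar\theta/n$ by (A.2). Together with (A.1), this proves (a).

**Verifying asymptotic normality in (b) and (c)** We have $Z=(2/n)\sum_b\bar w_b\bar g_b\sum_lm\xi_b^l$. Compare it with $Z'=(2/n)\sum_iw(R_i)g(R_i)\phi_i$. Given the scores, the differences are centered and independent across blocks. Jensen's inequality gives
$$
\sum_{i\in b}\big[\{\bar w_b\bar g_b-w(R_i)g(R_i)\}^2+\{\bar g_b-g(R_i)\}^2\big]\lesssim md_b^2. \tag{A.7}
$$
By Lemma A.1(ii), and counting the discarded observations,
$$
\mathbb E_R(Z-Z')^2\lesssim n^{-1}(\bar\theta/m+D+m/n).
$$
Since $\theta_n-\theta+Z'=n^{-1}\sum_i\psi_i$, (A.6) yields
$$
\mathbb E\Big|\hat\theta-\theta-\frac1n\sum_i\psi_i\Big|\lesssim n^{-7/9}+(\delta_n+m^{-1/2})\sqrt{\theta/n}+\sqrt{\mathbb ED/n}. \tag{A.8}
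$$

For fixed $P$, we show that $\mathbb ED\to0$ by a Lusin argument of the kind used by Chatterjee (2021). The map $r\mapsto(r,w(r),F_r,G_r)$ is Borel from $I$ into the separable space $\mathbb R^2\times C[0,t_0]^2$. Given $\tau>0$, it is uniformly continuous on a compact set $I'\subset I$ with $P(R\in I\setminus I')\le\tau$. Choose $h>0$ so that $d\le\tau$ for points of $I'$ within distance $h$. At most $1/h$ blocks span a score range longer than $h$, so
$$
\mathbb ED\le\tau^2+32\tau+64m/(nh).
$$
Hence $\mathbb ED\to0$. The right side of (A.8) is then $o(n^{-1/2})$, and the central limit theorem gives the limit in (b).

In (c), the sum $\sum_bd_b^2$ is bounded, so $D$ is at most a constant times $m/n=o(\theta)$. The right side of (A.8) is therefore $o(\sqrt{\theta/n})=o(\sigma/\sqrt n)$. The $\psi_i$ are uniformly bounded and $n\sigma^2\to\infty$. Lindeberg's theorem gives $\sqrt n(\hat\theta-\theta)/\sigma\xrightarrow{d}\mathsf N(0,1)$.

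**Verifying consistency of the variance estimator** We have $\sigma^2=\mathbb E[w^2g^2(g^2+4v)(R)]-\theta^2$. Let $\Xi_b=2m(Y_b^3-Y_b^4)^2\le2m$, and let $\bar v_b$ be the block mean of $v(R_i)$. Lemma A.1(ii) and the Lipschitz property of $v$ give
$$
\mathbb E_R\Xi_b=4\bar v_b+O\big(m^{-1/2}+d_b+m(\beta_b^3)^2+m(\beta_b^4)^2\big).
$$
Make the following replacements in $\hat\sigma^2$, in order. Each stated cost is a conditional mean absolute error.

1. Replace $\hat g$ by $\bar g$. By Lemma A.3 and the independence of $\hat g$ and $\Xi$, this costs $O(\sqrt{\bar\theta x_1}+x_1)$.
2. Replace $\Xi_b$ by $\mathbb E_R\Xi_b$. By independence across blocks, this costs $O(\sqrt{m^3\bar\theta/n})$.
3. Replace $\mathbb E_R\Xi_b$ by $4\bar v_b$. This costs $O(\bar\theta/\sqrt m+\sqrt{\bar\theta D}+m\nu)$.
4. Replace block means by individual values, and restore the discarded observations. By (A.1) and (A.7), this costs $O(\sqrt{\bar\theta D}+D+m/n)$.

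What remains is $n^{-1}\sum_i[w^2g^2(g^2+4v)](R_i)-\theta_n^2$, which is within $O(\sqrt{\theta/n})$ of $\sigma^2$ in mean. With $e_n=x_1+\mathbb ED$, we conclude that
$$
\mathbb E|\hat\sigma^2-\sigma^2|\lesssim\theta/\sqrt m+\sqrt{\theta e_n}+e_n .
$$
This is $o(1)$ in (b) and $o(\sigma^2)$ in (c), which completes the proof. ∎

**Agreement with the earlier variance** Let $M_T$ and $M_C$ be the event and censoring martingales of one observation. Direct integration gives
$$
\frac{\mathbf 1\{C\ge T\wedge t_0\}}{G_R(U\wedge t_0)}+\int_0^{t_0}\frac{dM_C}{G_R}=1,\qquad
\frac{\mathbf 1\{U>t_0\}}{H_R(t_0)}+\int_0^{t_0}\frac{dM_T+dM_C}{H_R}=1 .
$$
In the notation of Yadlowsky et al. (2019, Theorem 1), these identities yield $s_1+s_3=g^2+g\phi_R$, while $s_2=g\phi_R$. Their variance is therefore $\mathbb E\psi^2$.

**Proof of Corollary 1** Coverage follows from Theorem 1(a) and Markov's inequality. Put $\kappa=\kappa_0/\alpha$. The function $\rho_n$ is nondecreasing and subadditive. Young's inequality gives $\rho_n(y)\le y/(2\kappa)+\kappa'n^{-4/5}$, with $\kappa'$ depending only on $\kappa$. If $|\hat\theta-x|\le\kappa\rho_n(x)$, then
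$$
|x-\theta|\le|\hat\theta-\theta|+\kappa\rho_n(\theta)+\tfrac12|x-\theta|+\kappa\kappa'n^{-4/5}.
$$
Rearrange, take the supremum over such $x$, and apply Theorem 1(a) together with $\rho_n(\theta)\ge n^{-4/5}$. ∎

## Appendix B. Proof of Theorem 2

Constants may now also depend on $w$ and $\alpha$. We use the method of two fuzzy hypotheses (Tsybakov, 2009), in the following form.

Put $\tau=(1-2\alpha)/4$. Suppose two priors give sample distributions within $\tau$ of each other in total variation, and their prior means of $\theta$ differ by $\Gamma$. Suppose also that under each prior, $\theta$ lies within $\Gamma/4$ of its prior mean with probability $1-o(1)$. Two conclusions follow.

- No estimator has error below $\Gamma/4$ with probability above $3/4$ throughout both supports. Otherwise it would yield a test between the mixtures with total error at most $1/2+o(1)<1-\tau$.
- Under either mixture, an interval with coverage $1-\alpha$ comes within $\Gamma/4$ of both prior means with probability at least $1-2\alpha-\tau-o(1)$. Its expected length is therefore at least a constant times $\Gamma$.

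It remains to construct such priors.

**Constructing the priors** Choose $I_0=[u,u+2\ell]\subset I\cap(0,1-\epsilon)$ on which $w$ is bounded away from zero. Give $R$ the density $c_w/w$ on $I_0$, where $c_w$ is the normalizing constant. This density is bounded by some $\bar\pi$. We have $\theta=c_w\int_{I_0}g^2$ and $c_w\ell\le1/2$.

Take $C=2t_0$. Given $R$, let $T$ be uniform on $(0,t_0)$ with probability $\gamma(R)$, and equal to $3t_0$ otherwise. The pairs $(R_i,\Delta_i)$ are then sufficient, and $\Delta_i$ is Bernoulli with mean $\gamma(R_i)$.

On the left half of $I_0$, set $\gamma(r)=r-t$, where $0\le t\le u/2$. Divide the right half into $K$ cells of width $\delta=\ell/K$. On the cell starting at $u_j$, set
$$
\gamma(u_j+\delta y)=u_j+\delta y+\delta\chi_j(y),\qquad 0\le y<1 .
$$
Extend $\gamma$ by constants outside $I_0$. If each $y+\chi_j(y)$ is a distribution function on $[0,1]$, then $\gamma$ is nondecreasing and the model lies in $\mathcal P_0$. Moreover,
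$$
\theta=c_w\ell\Big(t^2+\frac{\delta^2}K\sum_j\int_0^1\chi_j^2\Big).
$$

Let $X$ be uniform on $[0,1]$. Divide $[0,1]$ into $q$ equal subcells, and let $J$ be the one containing $X$. Under prior $\iota\in\{0,1\}$, the $\chi_j$ are independent copies of $\chi^\iota$, where
$$
\chi^0(y)=\mathbf 1\{y\ge X\}-y,\qquad \chi^1(y)=\mathbb E[\chi^0(y)\mid J].
$$
Thus prior 0 places one jump in each cell, and prior 1 replaces that jump by a steep ramp. Both $\chi^0$ and $\chi^1$ have mean zero and are bounded by one. Also
$$
\mathbb E\int(\chi^0)^2-\mathbb E\int(\chi^1)^2=\mathbb E\int\operatorname{Var}(\chi^0\mid J)=\frac1{6q}.
$$
Hence $\Gamma=c_w\ell\delta^2/(6q)$. Under either prior, the standard deviation of $\theta$ is at most $6qK^{-1/2}\Gamma$.

**Bounding the distance between the mixtures** We claim that if $n\delta^3\le1$ and $n$ is large, the squared Hellinger distance between the mixtures satisfies
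$$
\mathsf H^2\le\kappa_2\,n^2\delta^5q^{-3}. \tag{B.1}
$$
Condition on the scores. The cells are then independent under each mixture, and the left half has the same law under both.

Consider a cell containing $N$ observations at relative positions $y_i$. Put $\zeta_i=(\Delta_i-R_i)/\{R_i(1-R_i)\}$, so that $|\zeta_i|\le\kappa$ for a constant $\kappa$. Relative to the calibrated law $\mathbb Q$, the mixture likelihoods in this cell are
$$
\mathcal L_\iota=\mathbb E_\chi\prod_i\{1+\delta\chi^\iota(y_i)\zeta_i\}.
$$
For $|z|\le1/2$, we have $\log(1+z)\ge z-z^2$. Since $\mathbb E\chi^\iota=0$, Jensen's inequality gives $\mathcal L_\iota\ge e^{-\kappa^2\delta^2N}$. Under $\mathbb Q$, the products $\prod_{i\in S}\zeta_i$ over subsets $S$ of the cell's observations are orthogonal. Therefore
$$
\mathbb E_{\mathbb Q}\big(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1}\big)^2\le e^{\kappa^2\delta^2N}\sum_S(\kappa\delta)^{2|S|}b_S^2,\qquad
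b_S=\mathbb E\prod_{i\in S}\chi^0(y_i)-\mathbb E\prod_{i\in S}\chi^1(y_i). \tag{B.2}
$$

Outside $J$, the functions $\chi^0$ and $\chi^1$ agree and are determined by $J$. The two products in $b_S$ thus have the same conditional mean given $J$, unless $J$ contains at least two points of $S$. At most $|S|/2$ subcells do so. Consequently $|b_S|\le|S|/q$, and $b_S=0$ unless two points of $S$ share a subcell.

Now average over the scores. A given set of $j\ge2$ observations falls in the cell, with two of them in one subcell, with probability at most $j^2(\bar\pi\delta)^j/q$. Given their scores, the mean of $e^{\kappa^2\delta^2N}$ is at most
$$
2^j\exp\{n\bar\pi\delta(e^{\kappa^2\delta^2}-1)\}\lesssim2^j.
$$
The mean of (B.2) is therefore at most a constant times
$$
q^{-3}\sum_{j\ge2}\frac{j^4(2\kappa^2\bar\pi n\delta^3)^j}{j!}\lesssim(n\delta^3)^2q^{-3}.
$$
Squared Hellinger distance is subadditive over products. Summing over the $\ell/\delta$ cells proves (B.1).

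**Choosing the parameters** Given $x\in[n^{-4/5},x_*]$, define $t$ by $c_w\ell t^2=x/2$. Choose $x_*$ small enough that $t\le u/4$. Take
$$
K=\big\lceil\ell\,[x]_n^{-1/2}\big\rceil,\qquad q=\big\lceil(\kappa_2n^2\delta^5/\tau^2)^{1/3}\big\rceil .
$$
For large $n$, we have $[x]_n/4\le\delta^2\le[x]_n\le x$. Thus $n\delta^3\le1$, and both priors are supported on $\mathcal P_0(x)$. By (B.1), the total variation distance is at most $\mathsf H\le\tau$.

Since $n^2\delta^5\ge2^{-5}$, we have $q\lesssim n^{2/3}\delta^{5/3}\le\delta^{-1/3}$. It follows that $qK^{-1/2}\lesssim\delta^{1/6}\to0$ uniformly in $x$, and Chebyshev's inequality gives the required concentration of $\theta$. The separation is
$$
\Gamma\gtrsim n^{-2/3}\delta^{1/3}\gtrsim n^{-2/3}[x]_n^{1/6}.
$$

For the other term of $\rho_n(x)$, set every $\chi_j=0$ and compare the two models with shifts $t$ and $t+c'/\sqrt n$. Their Bernoulli means are bounded away from 0 and 1, so the Hellinger distance between the samples is at most $\tau$ for small fixed $c'$. Both models lie in $\mathcal P_0(x)$ for large $n$, because $t\gtrsim n^{-2/5}$. Here $\Gamma\gtrsim\sqrt{x/n}$. Using whichever construction has the larger separation proves (a) and the first claim of (b).

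Finally, take $t=0$, $q=1$ and $K=\lceil c''n^{2/5}\rceil$, with $c''$ large enough that (B.1) is at most $\tau^2$. Then $\chi^1\equiv0$, so prior 1 is a point mass at a perfectly calibrated model, and $\Gamma\gtrsim n^{-4/5}$. This proves the second claim of (b). ∎
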